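# A Short Analysis of the Relaxed Incremental Push-Relabel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Relaxed Incremental Push-Relabel (RIPR) algorithm of Hong and Prasanna maximizes a relaxed flow in a fixed graph $G(V,E)$ whose edge capacities change during the computation. Their main theorem assumes that operations are serialized. It states that an execution with $n\ge1$ adaptations performs $O(n^2|V|^2|E|)$ pushes and relabels and ends at an optimal solution. We give a short, self-contained proof under the same assumptions. One cut, taken at an unoccupied height, gives both the height bound and optimality. One potential function counts all pushes, saturating or not. The argument also improves the bound to $14(n+1)|V|^2|E|$ and allows any delay in the root's response to a change.

**Index Terms**—Network flow, push-relabel, relaxed flow, adaptive algorithm, potential function.

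## 1 INTRODUCTION

Suppose that a root computer distributes many equal-sized independent tasks over a heterogeneous network in which computation and communication overlap at no cost. Hong and Prasanna [7] showed that maximizing the steady-state throughput of such a system is a maximum flow problem. Since bandwidths and processor speeds vary, the capacities may change while the flow is being computed. Their RIPR algorithm handles a change without restarting. It trims any flow that no longer fits, raises the root, and saturates the root's outgoing edges again.

The main theorem of [7] (Theorem 3, restated there as Theorem 4) says that this procedure is correct and performs $O(n^2|V|^2|E|)$ pushes and relabels in a serialized execution with $n\ge1$ adaptations. The difficulty is that an adaptation can destroy both invariants of the ordinary push-relabel method. A node may acquire negative excess, and a residual arc may descend by more than one level. The proof in [7] takes eleven lemmas and a corollary. It weakens the height invariant, chains the weakened inequalities along several kinds of residual paths, and counts saturating and nonsaturating pushes separately.

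In this paper, we prove the theorem from three observations.

1. Relabeling a node restores both ordinary invariants at that node, whatever happened earlier. Hence, they hold at all sufficiently high nodes.
2. An unoccupied height in that range determines a saturated cut. Such a cut bounds the heights when it lies above the root, and certifies optimality when it lies below the root.
3. Give a node one token if it is active and one for each of its downhill residual arcs. Every push removes a token and creates at most one, at a lower node.

The proof uses no residual paths and no outside results, not even the analysis of the static algorithm. It gives a bound that is linear in $n$.

Section 2 reviews earlier work and the ideas we borrow. Section 3 defines the optimization problem. Section 4 describes the algorithm and states the theorem, and Section 5 discusses the result. The complete proof is in Appendix A.

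## 2 RELATED WORK

The push-relabel method is due to Goldberg and Tarjan [5]. Their analysis introduced the height invariant, its preservation by pushes and relabels, and the sum of the heights of the active nodes as a potential. For the highest-level selection rule, Cheriyan and Mehlhorn [1] weight each active node by the number of nodes that are no higher than it. We borrow this weight, with strict inequality, and it is responsible for the saving of a factor of $n$. The number of admissible arcs is also a known measure of progress, used for example in the formalization [9]. Our potential combines these two measures.

The fact that an unoccupied height determines a saturated cut underlies the gap heuristic of Cherkassky and of Derigs and Meier; see [2], [4]. Davies, Vassilvitskii, and Wang state it for pseudoflows with valid heights [3, Lemma 2]. They also use the fact that a saturated cut separating excesses from deficits is minimum [3, Lemma 6], which is central to Hochbaum's pseudoflow algorithm [6]. We apply these ideas when the heights are valid only above a threshold.

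Other dynamic push-relabel algorithms have been developed. Luo, Sallinen, and Ripeanu [10] restore the ordinary invariant by lowering heights. Kannappan, Kumar, and Nasre [8] recompute heights by breadth-first search. Their correctness arguments rely on these repairs and do not apply to RIPR, which never lowers a height.

For RIPR itself, we know of no proof other than that of Hong and Prasanna. The insight that deficits and violations of the height invariant stay well below the raised root is theirs [7, Lemma 4 and Corollary 1]. Our contribution is a shorter derivation of this fact and of the theorem, together with the improved bound.

## 3 RELAXED FLOW MODEL

Let $G(V,E)$ be a fixed directed graph without loops, with root $s$ and sink $t\ne s$. Write $N=|V|$. Each edge has a real capacity $c_{uv}\ge0$, which may change over time, and $c_{uv}=0$ for $(u,v)\notin E$.

A *pseudoflow* is a function $f:V\times V\to\mathbb R$ with $f(u,v)=-f(v,u)$ and $f(u,v)\le c_{uv}$ for all $u,v$. The *excess* of $u$ is $e_f(u)=\sum_v f(v,u)$, written $e(u)$ when $f$ is understood. A pair $(u,v)$ is a *residual arc* if $f(u,v)<c_{uv}$.

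**Relaxed Flow Problem** [7]: Over all pseudoflows $f$,

**Maximize:** $|f|=\sum_v f(s,v)=-e_f(s)$

**Subject to:** $e_f(u)\le0$ for $u\in V-\{s,t\}$.

A feasible solution is called a *relaxed flow*.

For $S\subseteq V$, let $c(S)=\sum_{u\in S,\,v\notin S}c_{uv}$. Flows between nodes of $S$ cancel in pairs, so every pseudoflow satisfies

$$-\sum_{u\in S}e_f(u)=\sum_{u\in S,\,v\notin S}f(u,v)\le c(S),\tag{1}$$

with equality if no residual arc leaves $S$.

## 4 THE ALGORITHM

We now recall RIPR from [7, Section 5.2]. It maintains a pseudoflow $f$ and integer heights $h$. Every assignment to $f(u,v)$ also sets $f(v,u)$ to its negative. To *saturate the root* is to set $f(s,v)\leftarrow c_{sv}$ for all $v$. A node $u$ is *active* if $u\notin\{s,t\}$ and $e(u)>0$. An arc $(u,v)$ is *downhill* if $h(u)>h(v)$.

1. **Initialization.** Set $h(s)\leftarrow N$ and $h(u)\leftarrow0$ for $u\ne s$. Set $f\leftarrow0$, then saturate the root.

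2. **Push and relabel.** An active node $u$ may perform the following operations.

   a. *Push*$(u,v)$, if $(u,v)$ is a downhill residual arc: increase $f(u,v)$ by $\min\{e(u),\,c_{uv}-f(u,v)\}$.

   b. *Relabel*$(u)$, if no downhill residual arc leaves $u$: set $h(u)\leftarrow1+\min\{h(v):(u,v)\text{ is residual}\}$.

3. **Adaptation.** Suppose that a capacity $c_{uv}$ changes to $c'_{uv}$. If $f(u,v)=c_{uv}<c'_{uv}$ or $f(u,v)>c'_{uv}$, two *steps* are performed.

   a. *Edge step:* as the capacity changes, set $f(u,v)\leftarrow\min\{f(u,v),c'_{uv}\}$.

   b. *Root step:* increase $h(s)$ by $2N$ and saturate the root.

   Otherwise, only the capacity changes, and we call the adaptation *idle*. These are cases a and c in [7]. An idle adaptation creates no residual arc.

As in [7], execution is serialized: each push, relabel, step, and idle adaptation is atomic, and they occur one at a time. Their order is arbitrary, except that each root step comes after its edge step. The root step is *pending* in between. Performing each adaptation as a single operation is a special case.

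All operations keep $f$ a pseudoflow, and $h(t)$ remains $0$. An active node $u$ has $f(v,u)>0$ for some $v$, which makes $(u,v)$ residual. Thus, every active node can push or relabel, and a relabel raises its height by at least one.

**Theorem 1.** *A serialized execution of RIPR on $G(V,E)$ with at most $n\ge0$ adaptations performs at most $14(n+1)|V|^2|E|$ pushes and relabels. Whenever no root step is pending and no push or relabel applies, $f$ is an optimal solution to the Relaxed Flow Problem for the current capacities.*

Theorem 1 contains [7, Theorem 3]. It is proved in Appendix A.

## 5 DISCUSSION

The quadratic dependence on $n$ in [7] comes from weighting nodes by their heights, which can be of order $n|V|$. A push depends only on the order of the heights, so ranks below $|V|$ serve equally well.

The dependence on $n$ cannot be sublinear. Take the path $s\to u\to t$ with $c_{su}=3$, let $c_{ut}$ alternate between $1$ and $2$, and let the algorithm finish between changes. Each change causes a root step, which leaves $u$ active and so forces a push. We do not claim that the bound is tight in $n$, $|V|$, and $|E|$ jointly.

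The proof uses only two properties of an edge step: it leaves a pseudoflow, and it changes no height. Any number of simultaneous capacity changes can therefore be treated as one edge step, answered by one root step, and counted as one adaptation. The correctness of this variant is asserted without proof in [7, Section 5.2].

## APPENDIX A

This appendix proves Theorem 1. Call a node $u$ *regular* if

- $h(u)\le h(v)+1$ for every residual arc $(u,v)$, and
- $e(u)\ge0$ or $u=s$.

**Lemma 1.** *Relabel$(u)$ makes $u$ regular. Pushes, relabels, and idle adaptations keep regular nodes regular.*

**Proof.** The first claim follows from the definition of a relabel. Raising $u$ cannot violate the conditions at another node. A push makes no nonnegative excess negative, and the only residual arc it can create points uphill. An idle adaptation changes no excess or height and creates no residual arc. $\square$

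**Lemma 2.** *Let $b\ge0$ be an integer such that all nodes higher than $b$ are regular. If $h(u)\ge b+N$, then $u$ belongs to a set $S$ of nodes higher than $b$ with*

$$c(S)=-\sum_{v\in S}e(v).$$

**Proof.** Neither $u$ nor $t$ occupies any of the $N-1$ heights $b+1,\dots,b+N-1$. There are only $N-2$ other nodes, so one of these heights, say $\ell$, is unoccupied. Let $S=\{v:h(v)>\ell\}$. An arc leaving $S$ starts at a regular node and descends by at least two, so it is not residual. Hence, equality holds in (1). $\square$

Let *stage $i$* be the period in which exactly $i$ steps have been performed, counting both edge steps and root steps. At most half of them are root steps. Therefore, in stage $i$,

$$h(s)\le(i+1)N,\quad\text{with equality if no root step is pending.}\tag{2}$$

**Lemma 3.** *Throughout stage $i$, all nodes higher than $(i+1)N$ are regular, and all heights are less than $(i+2)N$.*

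**Proof.** We use induction on $i$. Put $b=(i+1)N$. When the stage begins, no height exceeds $b$. This holds for $s$ by (2), and for the other nodes by initialization or the induction hypothesis. A node higher than $b$ has therefore been relabeled during this stage, and is regular by Lemma 1.

Suppose that a relabel lifts $u$ to height $b+N$ or more, and take $S$ from Lemma 2. Since $h(s)\le b$, we have $s\notin S$. All excesses in $S$ are thus nonnegative, and $e(u)>0$. This gives $c(S)<0$, which is impossible. $\square$

A second application of Lemma 2, now at the root, gives optimality.

**Lemma 4.** *If no root step is pending and no node is active, then $f$ is a maximum relaxed flow.*

**Proof.** Let $i$ be the current stage and put $b=iN$, so that $h(s)=b+N$ by (2). We claim that all nodes higher than $b$ are regular. By Lemma 1, it suffices to check this at the start of the stage.

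Since nothing is pending, the stage began with initialization or a root step. Either leaves no residual arc out of $s$, so $s$ is regular. After initialization, no other node is higher than $b$. Just before a root step, Lemma 3 for stage $i-1$ shows that all nodes higher than $b$ are regular and all heights are less than $b+N$. The step raises only $s$, lowers no excess except $e(s)$, and creates residual arcs only into $s$, which is now the highest node. Regular nodes therefore stay regular, and the claim follows.

Take $S$ from Lemma 2 with $u=s$. Then $s\in S$ and $t\notin S$. The nodes of $S-\{s\}$ are regular and not active, so they have zero excess. Hence, $|f|=c(S)$. Since no node is active, $f$ is a relaxed flow. By (1), every relaxed flow $g$ satisfies

$$|g|=-e_g(s)\le-\sum_{v\in S}e_g(v)\le c(S)=|f|.\qquad\square$$

It remains to count the operations.

**Lemma 5.** *With at most $n$ adaptations, there are at most $14(n+1)N^2|E|$ pushes and relabels.*

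**Proof.** Assume $E\ne\emptyset$, since otherwise no node is ever active. There are at most $2n$ steps. By Lemma 3, all heights stay below $H=2(n+1)N$, so each node is relabeled fewer than $H$ times.

Let $r(u)$ be the number of nodes strictly lower than $u$. Let $k(u)$, the number of tokens at $u$, be the number of downhill residual arcs leaving $u$, plus one if $u$ is active. Define

$$\Phi=\sum_{u\in V}r(u)\,k(u).$$

Let $d(u)$ be the number of edges entering or leaving $u$. Residual arcs join only adjacent nodes, and an isolated node is never active, so $k(u)\le2d(u)$. The term of $u$ is therefore at most $2Nd(u)$, and $0\le\Phi\le B$ at all times, where $B=4N|E|$. The operations affect $\Phi$ as follows.

- *Push*$(u,v)$ exhausts the arc or the excess of $u$, so $k(u)$ drops by at least one. It may activate $v$, but creates no downhill residual arc, so $k(v)$ grows by at most one. No other term changes. Since $r(v)<r(u)$, $\Phi$ drops by at least one.
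- *Relabel*$(u)$ increases neither $r(w)$ nor $k(w)$ for any $w\ne u$, so it adds at most $2Nd(u)$ to $\Phi$. All relabels together add at most $HB$.
- A step adds at most $B$, and an idle adaptation does not increase $\Phi$.

Initially $\Phi\le B$. Since $N\ge2$, the number of pushes is thus at most

$$(1+2n+H)B\le\tfrac32HB=6HN|E|.$$

There are at most $HN\le HN|E|$ relabels. The total is at most $7HN|E|=14(n+1)N^2|E|$. $\square$

**Proof of Theorem 1.** Lemma 5 gives the bound. If no push or relabel applies, then no node is active, and Lemma 4 gives optimality when no root step is pending. $\square$
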